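# Connectivity-Preserving Navigation of Arbitrary Teams in Compact Workspaces: A Converse Contraction Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks in which workspaces every team of agents can reach every feasible configuration while all initially connected pairs stay within range. The model is that of Nikou and Dimarogonas: links depend only on Euclidean distance, sensing ranges may differ between agents, and collisions are not considered. Let the workspace be a compact neighborhood retract in $\mathbb R^n$, such as a polyhedron or a smooth domain. We prove that all tasks are solvable if and only if, for every $\rho>0$, some smooth time-invariant contracting vector field keeps every trajectory that starts in the workspace within distance $\rho$ of it. The same holds for arbitrary compact sets if the agents may leave the workspace by an arbitrarily small distance. Given a common clock, sufficient input authority and margins for the tubes, the field yields a tube-based controller that uses no communication and whose completion time is independent of the team size. No bounded team size suffices to test a workspace: for every sufficiently large even $N$, there is a simple polygon that traps a team of $N$ agents, although all tasks with fewer agents are solvable.

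**Keywords:** Multi-Agent Systems, Navigation, Connectivity Maintenance, Contraction, Tube-based Control, Compact Semigroups.

## 1 Introduction

*Connectivity maintenance* is a standard requirement in multi-agent control. It has been enforced by potential fields [2, 3] and by Model Predictive Control (MPC) [1, 4, 5]. Nikou and Dimarogonas [1] consider agents in a connected workspace, each with its own sensing range, which must reach prescribed points without losing any initial link. They call a desired configuration *feasible* if it respects those links, and they prove input-to-state stability provided that the optimal control problems are solvable at time zero. This proviso contains a geometric question that no controller can avoid: *in which workspaces can every feasible configuration actually be reached?* Convexity is sufficient. Connectedness is not, since two agents linked across the mouth of a bay may be unable to leave it.

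Earlier work on nonconvex environments treats different questions. Rendezvous under line-of-sight sensing is studied in [6], and the complexity of individual connected planning instances on graphs in [7]. The recent MPC scheme [5] guarantees recursive feasibility and constraint satisfaction, but does not determine which targets are reachable. The closest result known to us is combinatorial. Brightwell and Winkler [8] proved that the homomorphisms from every finite graph into a finite graph $H$ are connected by local moves exactly when $H$ is dismantlable. We are not aware of an earlier characterization of Euclidean workspaces for arbitrary ranges.

One sufficient condition comes from *contraction theory* [9]. If the workspace is forward invariant under a flow that shrinks all distances, then any team can gather along that flow and spread out along its reverse. A converse is far from evident. Solvability provides only a separate motion for each task, which may depend on the whole team and may stretch and shorten a link many times. A contracting field is a single time-invariant law that shortens all distances at once. We prove that the converse holds nevertheless, up to an arbitrarily small tolerance. The results are the following.

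- A compact neighborhood retract in $\mathbb R^n$ admits a solution of every task, for all team sizes and all individual ranges, exactly when it is a Hausdorff limit of compact forward invariant sets of contracting systems (Theorem 1). The limit cannot be omitted, and gradient fields do not suffice (Section 5).
- Under explicit margins on the inputs and the tubes, this gives a decentralized robust controller for the dynamics of [1] that needs a common clock but no communication (Corollary 1).
- Even for simple polygons, the smallest team with an unsolvable task can be arbitrarily large (Theorem 2).

The proof of the converse applies the structure theory of compact semigroups [10, 11] to the nonexpansive self-maps of the workspace. This produces a tube of *variable radius* around the workspace. A separation argument then gives a contracting field that points into the tube. That last step is in the spirit of the duality between stresses and motions used by Connelly, Demaine and Rote [13].

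Section 2 collects the cited tools and Section 3 states the problem. Section 4 contains the results, whose longer proofs are in the appendices. Examples and conclusions follow in Sections 5 and 6.

## 2 Notation and Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\mathcal B(x,r)$ for a closed ball, and $\mathcal S_\rho:=\mathcal S\oplus\mathcal B(0,\rho)$, where $\oplus$ is Minkowski addition. A map is *nonexpansive* if it is $1$-Lipschitz. For a nonempty compact set $\mathcal D\subset\mathbb R^n$, let $\mathcal M(\mathcal D)$ be the set of nonexpansive maps $\mathcal D\to\mathcal D$, with the uniform distance $\|h-h'\|_\infty$. By the Arzelà–Ascoli theorem it is a compact topological monoid under composition. We abbreviate $h\circ h'$ to $hh'$ and $h(a)$ to $ha$.

A set is a *neighborhood retract* if some neighborhood of it retracts continuously onto it. Compact polyhedra, smooth domains and semialgebraic sets have this property.

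**Definition 1.** A Lipschitz map $g:\mathcal S\to\mathbb R^n$, with $\mathcal S\subseteq\mathbb R^n$, is *contracting* with rate $c>0$ if
$$
(g(x)-g(y))^\top(x-y)\le -c\|x-y\|^2,\qquad x,y\in\mathcal S .
$$
When $\mathcal S=\mathbb R^n$, we call $g$ a *contracting field*. Its flow $\psi_t$ then satisfies $\|\psi_t(x)-\psi_t(y)\|\le\exp(-ct)\|x-y\|$ for $t\ge0$.

**Proposition 1** (Kirszbraun [14]). *A Lipschitz map from a subset of $\mathbb R^n$ to $\mathbb R^n$ extends to $\mathbb R^n$ with the same Lipschitz constant.*

In particular, every contracting map $g$ extends to a contracting field. Indeed, $\mathrm{id}+\lambda g$ has Lipschitz constant less than one for small $\lambda>0$. If $H$ is its extension, then $(H-\mathrm{id})/\lambda$ is the required field.

**Proposition 2** (Hofmann and Mostert [10]). *Every compact connected Hausdorff topological monoid has a compact connected commutative subsemigroup that contains the identity and meets the minimal ideal.*

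This is their theorem that irreducible semigroups are abelian, combined with the existence of irreducible subsemigroups. The minimal ideal is the smallest nonempty two-sided ideal.

**Proposition 3** (Mostert and Shields [11, Theorem 1]). *Let a compact Hausdorff topological monoid have identity $e$. Suppose that its group of units is not open and that some neighborhood of $e$ contains no other idempotent. Then it contains a continuous family $(\phi_t)_{t\ge0}$ such that $\phi_0=e$, $\phi_{s+t}=\phi_s\phi_t$, and $\phi_1$ is not a unit.*

In [11] the family is defined for $t\in[0,1]$. It extends by $\phi_t:=(\phi_{t/m})^m$ for any integer $m\ge t$.

**Proposition 4** (Daniilidis, David, Durand-Cartagena and Lemenant [12]). *Call a possibly discontinuous curve $y$ in $\mathbb R^n$ self-contracted if $\|y(t_2)-y(t_3)\|\le\|y(t_1)-y(t_3)\|$ whenever $t_1\le t_2\le t_3$. The length of such a curve is at most $C_n$ times the diameter of its image, where $C_n$ depends only on $n$. Gradient descent trajectories of smooth convex functions are self-contracted.*

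## 3 Problem Formulation

### 3.1 System Model

Agents $i=1,\dots,N$ move in a nonempty compact workspace $\mathcal D\subset\mathbb R^n$. As in [1], their dynamics are
$$
\dot x_i=f_i(x_i,u_i)+w_i,\qquad u_i\in\mathcal U_i,\quad \|w_i\|\le\widetilde w_i, \tag{1}
$$
where $\mathcal U_i\subseteq\mathbb R^n$ is convex and contains the origin. The next assumption, taken from the tube design in [1], is needed only in Section 4.3.

**Assumption 1.** Each $f_i$ is continuously differentiable. On $\mathcal D\times\mathcal U_i$ it is $L_i$-Lipschitz in $x_i$, and all eigenvalues of the symmetric part of $\partial f_i/\partial u_i$ are at least $\underline J_i>0$.

### 3.2 Objectives

**Definition 2.** A *task in $\mathcal D$* consists of a number $N$, ranges $d_i>0$, initial points $a_i\in\mathcal D$ and desired points $b_i\in\mathcal D$ such that
$$
\|b_i-b_j\|<d_i\quad\text{for all } j\in\mathcal N_i:=\{j\ne i:\|a_i-a_j\|<d_i\}.
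$$
It is *solvable in a set $\mathcal S$* if there are continuous paths $x_i:[0,1]\to\mathcal S$ from $a_i$ to $b_i$ with $\|x_i(t)-x_j(t)\|<d_i$ for all $t$, all $i$ and all $j\in\mathcal N_i$.

These are the specifications of [1, Problem 1] without the dynamics. The closed-loop trajectories of any controller that meets them solve the task, after a change of time. In [1] there is no collision constraint, and the radii of the agents only bound the ranges from below. We therefore treat the agents as points.

**Definition 3.** The set $\mathcal D$ is *navigable* if every task in $\mathcal D$ is solvable in $\mathcal D$. It is *approximately navigable* if every task in $\mathcal D$ is solvable in $\mathcal D_\rho$ for every $\rho>0$.

### 3.3 Problem Statement

**Problem 1.** Characterize the navigable workspaces, and determine whether navigability can be tested with teams of bounded size.

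## 4 Main Results

Section 4.1 passes from finite teams to maps of the whole workspace, and Section 4.2 turns these maps into a vector field. Section 4.3 gives the controller, and Section 4.4 treats the team size.

### 4.1 Tasks and Nonexpansive Maps

A team that fills the workspace densely, with a nearly taut link for every pair of points, can move only through nearly nonexpansive maps. This gives the first lemma, a continuous counterpart of testing a graph against itself in [8].

**Lemma 1.** *If $\mathcal D$ is approximately navigable, then $\mathcal M(\mathcal D)$ is connected.*

*Proof.* See Appendix A. ∎

The constant maps form an ideal of $\mathcal M(\mathcal D)$. Hence, when $\mathcal M(\mathcal D)$ is connected, Proposition 2 supplies a compact connected *commutative* submonoid $\mathcal T$ that contains a constant map $\mathbf o$. We denote the value of $\mathbf o$ by $o$.

### 4.2 Construction of the Contracting Field

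The elements of $\mathcal T$ need not lie on a flow, and $\mathcal T$ may contain a continuum of retractions. The key step is to construct one function whose decrease along $\mathcal T$ dominates the squared displacement, whatever distribution of points is considered.

**Lemma 2.** *Suppose that $\mathcal M(\mathcal D)$ is connected, and let $\mathcal T$ and $o$ be as above. There is a lower semicontinuous $P:\mathcal D\to[0,1]$ with the following property. For every $\varepsilon>0$ and every Borel probability measure $\mu$ on $\mathcal D$ other than the point mass at $o$, some $h\in\mathcal T$ satisfies*
$$
\int\|ha-a\|^2\,d\mu(a)<\varepsilon\int\big(P(a)-P(ha)\big)\,d\mu(a). \tag{2}
$$

*Proof.* See Appendix B. ∎

The function $P$ determines the radius of a tube around the workspace.

**Lemma 3.** *Let $P$ be as in Lemma 2 and let $\rho>0$. The set*
$$
\mathcal K:=\bigcup_{a\in\mathcal D}\mathcal B\Big(a,\ \rho\sqrt{1-P(a)/2}\Big)
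$$
*is compact and forward invariant under a $C^\infty$ contracting field.*

*Proof.* See Appendix C. ∎

**Theorem 1.** *For a nonempty compact set $\mathcal D\subset\mathbb R^n$, the following are equivalent.*

1. *$\mathcal D$ is approximately navigable.*
2. *$\mathcal M(\mathcal D)$ is connected.*
3. *For every $\rho>0$ there is a $C^\infty$ contracting field whose trajectories starting in $\mathcal D$ remain in $\mathcal D_\rho$ for all $t\ge0$.*

*If $\mathcal D$ is a neighborhood retract, these conditions hold if and only if $\mathcal D$ is navigable.*

*Proof.* **Existence of the field.** Lemma 1 gives 1 ⇒ 2. Lemmas 2 and 3 give 2 ⇒ 3, since $\mathcal D\subseteq\mathcal K\subseteq\mathcal D_\rho$.

**Solution of the tasks.** Assume 3. Let the field have flow $\psi_t$ and rate $c$, and choose $T>0$ with $\exp(-cT)\operatorname{diam}\mathcal D\le\rho$. For $a,b\in\mathcal D$, set
$$
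\overline x(t;a,b):=\begin{cases}
\psi_t(a), & 0\le t\le T,\\
(T+1-t)\,\psi_T(a)+(t-T)\,\psi_T(b), & T\le t\le T+1,\\
\psi_{2T+1-t}(b), & T+1\le t\le 2T+1,\\
b, & t\ge 2T+1.
\end{cases} \tag{3}
$$
The straight segment has length at most $\rho$, so the path stays in $\mathcal D_{2\rho}$. The flow is nonexpansive and the norm is convex, so
$$
\|\overline x(t;a,b)-\overline x(t;a',b')\|\le\max\{\|a-a'\|,\|b-b'\|\}. \tag{4}
$$
Thus the paths $\overline x(\cdot\,;a_i,b_i)$ solve any given task in $\mathcal D_{2\rho}$, which proves 1.

**Neighborhood retracts.** Navigability clearly implies 1. Conversely, assume 3 and let $\pi$ retract a neighborhood onto $\mathcal D$. By compactness, $\sup_{x\in\mathcal D_{2\rho}}\|\pi(x)-x\|\to0$ as $\rho\to0$. For a given task, (4) leaves every link a positive slack that does not depend on $\rho$. For small $\rho$, the paths $\pi(\overline x(\cdot\,;a_i,b_i))$ therefore solve the task in $\mathcal D$. ∎

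**Remark 1.** If $\mathcal K$ is forward invariant under a contracting field, then so is every $\mathcal K_\rho$. Together with Lemma 3 and the paths (3), this shows that the approximately navigable sets are exactly the Hausdorff limits of compact forward invariant sets of contracting fields.

### 4.3 Decentralized Feedback Control Design

The path (3) depends only on the two end points of the agent that follows it. It can thus serve as the nominal trajectory for the tube feedback of [1]. Define
$$
\widetilde f_i:=\max_{x\in\mathcal D}\|f_i(x,0)\|,\qquad 
\widetilde z_i:=\frac{\widetilde w_i}{k_i\underline J_i-L_i},\quad\text{where } k_i>L_i/\underline J_i .
$$

**Corollary 1.** *Let Assumption 1 hold, and let $\overline{\mathcal D}\subseteq\mathcal D$ be compact and approximately navigable. Suppose that, for some $\rho,\widetilde v>0$ and all $i$,*
$$
\overline{\mathcal D}_{\widetilde z_i+3\rho}\subseteq\mathcal D,\qquad 
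\mathcal B\big(0,\ (\widetilde f_i+2\widetilde v)/\underline J_i+k_i\widetilde z_i\big)\subseteq\mathcal U_i .
$$
*Consider a task in $\overline{\mathcal D}$ with $\max\{\|a_i-a_j\|,\|b_i-b_j\|\}<d_i-\widetilde z_i-\widetilde z_j$ for all $j\in\mathcal N_i$. Then each agent has nominal signals $\overline x_i,\overline u_i$, independent of the other agents, such that the laws*
$$
u_i=\overline u_i(t)-k_i\big(x_i-\overline x_i(t)\big)
$$
*preserve all links and keep $x_i\in\mathcal D$ and $u_i\in\mathcal U_i$ under all admissible disturbances. Moreover, $\|x_i(t)-b_i\|\le\widetilde z_i$ after a time that depends only on $\overline{\mathcal D}$, $\rho$ and $\widetilde v$.*

*Proof.* Let $\overline x_i$ be the path (3) for $\overline{\mathcal D}$, slowed by a factor independent of the task so that its speed is at most $\widetilde v$. Integrating $\partial f_i/\partial u_i$ along a segment gives
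$$
(f_i(x,u)-f_i(x,u'))^\top(u-u')\ge\underline J_i\|u-u'\|^2,\qquad x\in\mathcal D,\ u,u'\in\mathcal U_i. \tag{5}
$$
Hence $u^\top(f_i(\overline x_i,u)-\dot{\overline x}_i)\ge0$ on the sphere $\|u\|=(\widetilde f_i+\widetilde v)/\underline J_i$. By Brouwer's theorem, $f_i(\overline x_i,\overline u_i)=\dot{\overline x}_i$ has a solution in the enclosed ball. By (5), it is unique and piecewise continuous in $t$.

Put $z_i:=x_i-\overline x_i$. While $\|z_i\|\le\widetilde z_i+\min\{\rho,\widetilde v/(k_i\underline J_i)\}$, the state and the input are admissible, and (1) and (5) give
$$
z_i^\top\dot z_i\le-(k_i\underline J_i-L_i)\|z_i\|^2+\widetilde w_i\|z_i\| .
$$
Since $z_i(0)=0$, it follows that $\|z_i\|\le\widetilde z_i$ for all times. The links are preserved by (4). ∎

### 4.4 Size of the Smallest Trapped Team

The obvious planar traps need few agents: two across the mouth of a bay, or three around a circular obstacle. One might therefore expect small teams to detect every obstruction. They do not.

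**Theorem 2.** *For every sufficiently large even $N$ there is a simple polygon $\mathcal D\subset\mathbb R^2$, taken with its interior, such that:*

1. *every task with fewer than $N$ agents is solvable in $\mathcal D$;*
2. *some task with $N$ agents, all with the same range, is not solvable in $\mathcal D$.*

*Proof.* See Appendix D. ∎

## 5 Examples

**Example 1 (the tolerance is necessary).** For $0\le\lambda<1$, consider the slotted rectangle
$$
\mathcal D^\lambda:=\big([-2,2]\times[-1,1]\big)\setminus\{(y_1,y_2):y_2>0,\ |y_1|<1-\lambda y_2\}.
$$
The set $\mathcal D^0$ is navigable. Any team can gather at the origin, without increasing any distance, by scaling first $y_2$ and then $y_1$ to zero. It reaches its desired points by reversing such a motion.

However, no contracting field leaves $\mathcal D^0$ itself invariant. At $x=(1,\tfrac12)$ and $x'=(-1,\tfrac12)$, invariance forces $g_1(x)\ge0\ge g_1(x')$, so that $(g(x)-g(x'))^\top(x-x')\ge0$. Thus $\rho=0$ cannot be allowed in Theorem 1.

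For $\lambda>0$ the set is not navigable. The distance between two agents has a strict local minimum at the corners $(\pm(1-\lambda),1)$, and a range slightly above $2(1-\lambda)$ traps them there.

**Example 2 (gradient fields do not suffice).** The spiral
$$
\mathcal D:=\{\exp(-ct)(\cos t,\sin t):t\ge0\}\cup\{0\},\qquad c>0,
$$
is an arc, hence a retract of the plane. It is invariant under a linear contracting field, so it is navigable.

Suppose that condition 3 of Theorem 1 could be met by a gradient field for every $\rho\le1$. The trajectories from the two ends of the arc converge to the same equilibrium. By Proposition 4, together they form a path of length at most $8C_2$ in $\mathcal D_\rho$. Letting $\rho\to0$ and applying the Arzelà–Ascoli theorem gives such a path in $\mathcal D$. The spiral has length $\sqrt{1+c^2}/c$, so this is impossible when $c<1/(8C_2)$.

## 6 Conclusions and Future Research

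A compact neighborhood retract allows every connectivity-preserving task exactly when it is invariant, up to an arbitrarily small tolerance, under a contracting flow. In such a workspace the nominal motions of all teams can be generated without communication.

The existence proof gives no lower bound on the contraction rate of a field of given speed, and it would be useful to have one for polygons. The necessity proof also uses agents with different ranges. We have not characterized the workspaces that serve all teams with a common range, and we have not treated collision avoidance.

# Appendices

## A Proof of Lemma 1

Fix $b\in\mathcal D$. For $m\ge1$, let $\mathcal F_m\subseteq\mathcal D$ be finite and $1/m$-dense. Introduce an agent for each pair $(p,q)\in\mathcal F_m\times\mathcal F_m$, with initial point $p$, range $\|p-q\|+1/m$ and desired point $b$. Solve this task in $\mathcal D_{1/m}$, and let $y_p(t)$ be the path of agent $(p,p)$.

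For $p\neq q$, agent $(p,q)$ is a neighbor of both $(p,p)$ and $(q,p)$. The triangle inequality along $(p,p),(p,q),(q,p),(q,q)$ therefore gives
$$
\|y_p(t)-y_q(t)\|\le\|p-q\|+3/m. \tag{6}
$$

Let $\mathcal H$ be the compact space of nonempty compact subsets of $\mathcal D\times\mathcal D_1$, with the Hausdorff metric. The sets $G_m(t):=\{(p,y_p(t)):p\in\mathcal F_m\}$ trace a path in $\mathcal H$. Along a subsequence, the images of these paths converge in the Hausdorff sense to a compact set $\mathcal G\subseteq\mathcal H$. As a limit of compact connected sets, $\mathcal G$ is connected.

Every $G\in\mathcal G$ is a limit of sets $G_m(t_m)$. It lies in $\mathcal D\times\mathcal D$ and projects onto the first factor. By (6), it is the graph of an element of $\mathcal M(\mathcal D)$. Moreover, $\mathcal G$ contains the graphs of the identity and of the constant map $b$.

Taking graphs is a continuous injection of the compact space $\mathcal M(\mathcal D)$ into $\mathcal H$, hence an embedding. So the identity and the constant $b$ lie in one connected subset of $\mathcal M(\mathcal D)$. Composing this subset on the right with any $h$ gives a connected set containing $h$ and the constant $b$. Thus $\mathcal M(\mathcal D)$ is connected. ∎

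## B Proof of Lemma 2

Put $\Delta:=\operatorname{diam}\mathcal D$. Call $Q:\mathcal D\to[0,\infty)$ a *potential* if it is bounded, lower semicontinuous, and satisfies $Q(ha)\le Q(a)$ for all $h\in\mathcal T$ and $a\in\mathcal D$. Finite sums and bounded suprema of potentials are potentials. For $h_1,h_2\in\mathcal T$, the function
$$
a\mapsto\|h_1a-h_2a\| \tag{7}
$$
is a potential, because commutativity gives $\|h_1ha-h_2ha\|=\|hh_1a-hh_2a\|\le\|h_1a-h_2a\|$.

Let $\mathcal E$ be the set of idempotents of $\mathcal T$. It is compact and closed under products. Order it by $e'\le e$ if $e'e=e'$.

**Step 1: a potential for the idempotents.** Define
$$
P_0(a):=\sup\Big\{\sum_{i=1}^m\|e_{i-1}a-e_ia\|:\ m\ge1,\ e_i\in\mathcal E,\ \mathrm{id}=e_0\ge e_1\ge\dots\ge e_m\Big\}.
$$
For $i\le j\le k$, the points $y_i:=e_ia$ satisfy
$$
\|y_j-y_k\|=\|e_jy_i-e_jy_k\|\le\|y_i-y_k\|.
$$
Proposition 4, applied to the piecewise constant curve through these points, gives $P_0\le C_n\Delta$. Hence $P_0$ is a potential. Replacing a chain $(e_i)$ by $\mathrm{id}\ge ee_0\ge ee_1\ge\cdots$ shows that
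$$
P_0(a)-P_0(ea)\ge\|a-ea\|,\qquad e\in\mathcal E. \tag{8}
$$

Call $e\in\mathcal E\setminus\{\mathbf o\}$ *isolated from below* if its distance from $\{e'\in\mathcal E:e'<e\}$ is positive. There are at most countably many such $e$. Indeed, suppose that this distance exceeds $\eta$ for both $e_1$ and $e_2$, and that $\|e_1-e_2\|_\infty\le\eta$. Then $e_1e_2$ lies below both and within $\eta$ of both, so $e_1=e_1e_2=e_2$. By compactness, only finitely many idempotents have distance greater than any given $\eta>0$.

**Step 2: strict decrease below an isolated idempotent.** Let $e$ be isolated from below. The monoid $e\mathcal T$ is compact and connected, with identity $e$. Its group of units is closed and omits $\mathbf o$, so it is not open. All its idempotents lie below $e$. Proposition 3 therefore gives a family $(\phi_t)$ in $e\mathcal T$, which we fix for this $e$.

The limit points of the sequence $(\phi_m)_{m\in\mathbb N}$ form a compact semigroup, which contains an idempotent $e^-\le e$. If $e^-=e$, then a limit point of $(\phi_{m-1})$ would be an inverse of $\phi_1$. Hence $e^-<e$.

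The function $\delta_e(a):=\|ea-e^-a\|$ is a continuous potential that vanishes on $e^-\mathcal D$. So $\delta_e(\phi_ta)$ is nonincreasing in $t$ and tends to zero. Define the continuous potential
$$
Q_e(a):=\int_0^\infty\exp(-s)\,\delta_e(\phi_sa)\,ds .
$$
We have $Q_e(\phi_ta)=\exp(t)\int_t^\infty\exp(-s)\delta_e(\phi_sa)\,ds$. Thus, for $a\in e\mathcal D$,
$$
\lim_{t\downarrow0}\frac{Q_e(a)-Q_e(\phi_ta)}{t}=\delta_e(a)-Q_e(a),\quad\text{which is positive if } e^-a\ne a. \tag{9}
$$

**Step 3: control of the displacement.** Keep $e$ as in Step 2. The paths $t\mapsto\phi_ta$ may have infinite initial speed, so we bound their lengths. The averaging argument is the one used in Baillon's ergodic theorem [15].

The set $\mathcal A:=e\mathcal D$ is not a single point, since a constant map commuting with $\mathbf o$ equals $\mathbf o$. Its convex hull therefore contains a ball of its affine hull, with some center $y_0$ and radius $2\sigma>0$. Choose $\tau>0$ such that $\|\phi_s-e\|_\infty\le\sigma$ for $0\le s\le\tau$. For $b\in\mathcal A$, the average $\overline b:=\tau^{-1}\int_0^\tau\phi_sb\,ds$ then satisfies $\|\overline b-b\|\le\sigma$.

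Let $a\in\mathcal A$ and $t>0$. Since $\|\phi_ta-\phi_{s+t}b\|\le\|a-\phi_sb\|$,
$$
\int_0^\tau\|\phi_ta-\phi_sb\|^2ds\le\Delta^2t+\int_t^{t+\tau}\|\phi_ta-\phi_sb\|^2ds\le\Delta^2t+\int_0^\tau\|a-\phi_sb\|^2ds .
$$
Expanding the squares about $y_0$ and dividing by $\tau$ gives
$$
2(a-\phi_ta)^\top(\overline b-y_0)\le\|a-y_0\|^2-\|\phi_ta-y_0\|^2+\Delta^2t/\tau .
$$
Both $a$ and $\phi_ta$ lie in $\mathcal A$. By the choice of $y_0$ and $\sigma$, some $b\in\mathcal A$ satisfies $(a-\phi_ta)^\top(b-y_0)\ge2\sigma\|a-\phi_ta\|$. With this $b$ we obtain
$$
2\sigma\|a-\phi_ta\|\le\|a-y_0\|^2-\|\phi_ta-y_0\|^2+\Delta^2t/\tau . \tag{10}
$$

For $a\in\mathcal D$, let $\Lambda_e(a)$ be the length of $s\mapsto\phi_sa$ on $[0,\tau]$. This path lies in $\mathcal A$, and summing (10) over any partition gives $\Lambda_e\le\Delta^2/\sigma$. As a bounded supremum of sums of functions (7), $\Lambda_e$ is a potential.

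Now let $t=\tau/m$ with $m\in\mathbb N$, and let $\ell_j$ be the length of the path on $[jt,(j+1)t]$. Since $\phi_t$ is nonexpansive, $\ell_0\ge\ell_1\ge\cdots$, and so $\ell_m\le\Lambda_e(a)/m$. Also $\Lambda_e(a)-\Lambda_e(\phi_ta)=\ell_0-\ell_m$. Therefore
$$
\|a-\phi_ta\|\le\Lambda_e(a)-\Lambda_e(\phi_ta)+\frac{\Delta^2}{\sigma\tau}\,t,\qquad a\in\mathcal A,\ t=\tau/m. \tag{11}
$$

**Step 4: the function $P$.** Set
$$
P:=\gamma_0P_0+\sum_e\gamma_e\,(Q_e+\Lambda_e).
$$
The sum runs over the idempotents isolated from below. The positive weights are chosen so that the series converges uniformly and $P\le1$. Then $P$ is a potential, and its decrease under any $h\in\mathcal T$ is at least that of each weighted term.

Fix $\varepsilon$ and $\mu$, and let $\mathcal S\ne\{o\}$ be the support of $\mu$. The idempotents that fix $\mathcal S$ pointwise form a nonempty compact set that is closed under products. By the finite intersection property, this set has a least element $e$. We have $e\neq\mathbf o$ and $\mathcal S\subseteq e\mathcal D$. Every idempotent $e'<e$ moves a point of $\mathcal S$, and hence, by continuity, a set of positive $\mu$-measure.

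*Case 1: $e$ is not isolated from below.* Choose an idempotent $h<e$ with $\|h-e\|_\infty<\varepsilon\gamma_0$. Since $\int\|ha-a\|\,d\mu>0$, inequality (8) gives
$$
\int\|ha-a\|^2d\mu<\varepsilon\gamma_0\int\|ha-a\|\,d\mu\le\varepsilon\int\big(P(a)-P(ha)\big)d\mu .
$$

*Case 2: $e$ is isolated from below.* Put $I(t):=\int(P(a)-P(\phi_ta))\,d\mu$. The idempotent $e^-$ moves a set of positive measure, so (9) and Fatou's lemma give $\liminf_{t\downarrow0}I(t)/t>0$. By (11), there is then a constant $C$ such that $\int\|\phi_ta-a\|\,d\mu\le C\,I(t)$ for all small $t=\tau/m$. Consequently,
$$
\int\|\phi_ta-a\|^2d\mu\le C\,\|\phi_t-e\|_\infty\,I(t)<\varepsilon I(t)
$$
for large $m$. Thus $h=\phi_t$ satisfies (2). ∎

## C Proof of Lemma 3

Put $\varepsilon:=\rho^2/2$ and
$$
V(x):=\min_{a\in\mathcal D}\big\{\|x-a\|^2+\varepsilon P(a)\big\}.
$$
The minimum exists because $P$ is lower semicontinuous. The function $V$ is locally Lipschitz and tends to infinity with $\|x\|$, so $\mathcal K=\{V\le\rho^2\}$ is compact. The contact set
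$$
\Gamma:=\{(x,a)\in\mathbb R^n\times\mathcal D:\ V(x)=\rho^2,\ \|x-a\|^2+\varepsilon P(a)\le\rho^2\}
$$
is nonempty and compact. For $(x,a)\in\Gamma$, the point $a$ attains the minimum defining $V(x)$, and $\|x-a\|^2\ge\rho^2/2$.

**Statement.** *There is a nonexpansive map $H:\mathbb R^n\to\mathbb R^n$ such that*
$$
(H(x)-x)^\top(x-a)<0\quad\text{for all }(x,a)\in\Gamma. \tag{12}
$$

Suppose not. As $H$ varies, the left-hand sides of (12) form a convex subset of $C(\Gamma)$ that misses the open convex cone of strictly negative functions. The Hahn–Banach and Riesz theorems give a probability measure $\theta$ on $\Gamma$ such that
$$
\int(H(x)-x)^\top(x-a)\,d\theta\ge0\quad\text{for every nonexpansive } H. \tag{13}
$$
Let $\mu$ be the marginal of $\theta$ in the variable $a$. If $\mu$ is the point mass at $o$, then $H\equiv o$ contradicts (13).

Otherwise, take $h$ from Lemma 2 and extend it to a nonexpansive $H$ by Proposition 1. Let $(x,a)\in\Gamma$. Since $(H(x)-ha)^\top(x-a)\le\|x-a\|^2$, we have
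$$
(H(x)-x)^\top(x-a)\le(ha-a)^\top(x-a).
$$
Minimality of $a$ gives $\|x-a\|^2+\varepsilon P(a)\le\|x-ha\|^2+\varepsilon P(ha)$, that is,
$$
2(ha-a)^\top(x-a)\le\|ha-a\|^2-\varepsilon\big(P(a)-P(ha)\big).
$$
By (2), the right-hand side has negative integral. This contradicts (13) and proves the Statement.

Let $\widehat H$ be a mollification of $H$, which is smooth and nonexpansive. For $0<c<1$, the field $g:=(1-c)\widehat H-\mathrm{id}$ is contracting with rate $c$. If $c$ and the mollification radius are small, compactness and (12) give $g(x)^\top(x-a)<0$ on $\Gamma$.

Suppose that a trajectory of $g$ has $V(x(t_0))=\rho^2$, and choose $a$ with $(x(t_0),a)\in\Gamma$. For $t$ slightly larger than $t_0$,
$$
V(x(t))\le\|x(t)-a\|^2+\varepsilon P(a)<\rho^2 .
$$
Hence no trajectory leaves $\mathcal K$. ∎

## D Proof of Theorem 2

We attach a small spike near each vertex of a zigzag polygon. Any $N-1$ spikes can be vacated without increasing a distance, but a ring of agents at all $N$ tips is trapped. Indices are taken modulo $N$.

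**Step 1: the polygon and an infinitesimal motion.** Put
$$
\alpha:=\frac{2\pi}{N},\qquad R:=1+\frac\alpha2,\qquad \beta:=\frac{R\cos\alpha-1}{R-\cos\alpha}.
$$
Let $\mathbf r_i:=(\cos i\alpha,\sin i\alpha)$ and $\mathbf t_i:=(-\sin i\alpha,\cos i\alpha)$. Define vertices and velocities by
$$
(p_i,v_i):=\begin{cases}(\mathbf r_i,\ \mathbf t_i-\mathbf r_i), & i\text{ odd},\\ (R\,\mathbf r_i,\ R\,\mathbf t_i-\beta\,\mathbf r_i), & i\text{ even}.\end{cases}
$$
The filled polygon $\Pi$ with vertices $p_i$ is simple, equilateral and star-shaped about the origin. Note that $\beta\to1$ as $N\to\infty$, so $\beta>0$ for large $N$.

Let $q_{ik}:=(v_i-v_k)^\top(p_i-p_k)$ for $i\neq k$. The tangential parts of the $v_i$ form a rigid rotation and contribute nothing to $q_{ik}$. If $i$ and $k$ have the same parity, then $q_{ik}$ is a negative multiple of $\|p_i-p_k\|^2$. Otherwise, the identity $\beta R+1=(\beta+R)\cos\alpha$ gives $q_{ik}=(\beta+R)\big(\cos((i-k)\alpha)-\cos\alpha\big)$. Hence
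$$
q_{ik}=0\ \text{ for adjacent vertices},\qquad q_{ik}<0\ \text{ otherwise}. \tag{14}
$$

In the frame $(\mathbf t_i,\mathbf r_i)$, the vector $v_i$ tends to $(1,-1)$ as $N\to\infty$. The two edges at $p_i$, oriented by increasing index, have limiting directions $(1,\pm\frac12)$ and outward normal directions $(\mp\frac12,1)$. For large $N$ we therefore have the following:

- The two edges at $p_i$ are not parallel.
- Their outward normals $\nu$ both satisfy $\nu^\top v_i<0$.
- The numbers $s_i:=v_i^\top(p_{i+1}-p_i)=v_{i+1}^\top(p_{i+1}-p_i)$ are positive.

Define the convex function $E(x):=\sum_i\|x_{i+1}-x_i\|^2/(2s_i)$. Its partial gradients at $p=(p_1,\dots,p_N)$ are
$$
F_i:=\frac{p_i-p_{i-1}}{s_{i-1}}-\frac{p_{i+1}-p_i}{s_i},\qquad\text{and}\qquad F_i^\top v_i=1-1=0 .
$$

Extend $v$ affinely along each edge. The result is Lipschitz on $\partial\Pi$, and $\nu^\top v<0$ on each closed edge with outward normal $\nu$. Write $x,y\in\partial\Pi$ as convex combinations $\sum\lambda_ip_i$ and $\sum\lambda_k'p_k$ of the ends of their edges, and set $q_{ii}:=0$. Since $q_{i,i+1}=0$, we have $v(x)^\top x=\sum\lambda_iv_i^\top p_i$, and likewise for $y$. As for the expansive motions in [13], it follows that
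$$
(v(x)-v(y))^\top(x-y)=\sum_{i,k}\lambda_i\lambda'_kq_{ik}\le0. \tag{15}
$$

**Step 2: a field for each omitted vertex.** Fix $j$. The vectors $F_i$ and $p_i-p_{i-1}$ are linearly independent. We can thus choose $\xi_{j+1},\dots,\xi_{j+N-1}$ successively so that $F_i^\top\xi_i>0$ and, from $i=j+2$ on,
$$
(\xi_i-\xi_{i-1})^\top(p_i-p_{i-1})<0 .
$$
Adding the same large multiple of $v_i$ to each $\xi_i$ preserves these inequalities. By (14), it also makes $p_i\mapsto\xi_i$ a contracting map on $\{p_i:i\ne j\}$. Extend this map to a contracting field $\xi$.

By (15), the map $v+\eta\xi$ is contracting on $\partial\Pi$ for every $\eta>0$. Take $\eta$ small and extend it to a contracting field $g_j$. Then
$$
\nu^\top g_j<0\ \text{ on every closed edge},\qquad F_i^\top g_j(p_i)>0\ \text{ for } i\ne j. \tag{16}
$$
In particular, $\Pi$ is forward invariant under $g_j$.

**Step 3: the spikes.** By (16), the vectors $g_j(p_i)$ with $j\neq i$ lie in the open convex cone
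$$
\mathcal O_i:=\{\zeta:\ F_i^\top\zeta>0,\ \ \nu^\top\zeta<0\text{ for both outward normals at }p_i\}.
$$
Choose a closed convex sector $\mathcal C_i\subset\mathcal O_i\cup\{0\}$ that contains them in its interior. Choose $r>0$ so small that the discs $\mathcal B(p_i,r)$ are disjoint, each meets only the two edges at its center, and $g_j(x)\in\operatorname{int}\mathcal C_i$ for $x\in\mathcal B(p_i,r)$ and $j\ne i$. For small $\varepsilon>0$, set
$$
a_i:=(1+\varepsilon)p_i\notin\Pi,\qquad \mathcal S^i:=(a_i+\mathcal C_i)\cap\mathcal B(p_i,r),\qquad \mathcal D:=\Pi\cup\bigcup_i\mathcal S^i .
$$

On the unit vectors of $\mathcal C_i$, both normal components are negative and bounded away from zero. So the points of $\mathcal S^i$ outside the interior of $\Pi$ lie within $O(\varepsilon)$ of $p_i$. In $\mathcal B(p_i,r)$, take an interior direction of $\mathcal C_i$ as the vertical. Both $\Pi$ and $a_i+\mathcal C_i$ are then epigraphs of piecewise linear functions, and so is their union. Thus $\partial\mathcal D$ arises from $\partial\Pi$ by replacing one short arc in each disc with another polygonal arc, and $\mathcal D$ is a simple polygon.

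**Step 4: fewer than $N$ agents.** Some spike $\mathcal S^j$ contains no agent. Let all agents follow $g_j$. Those in $\Pi$ remain there. An agent in $\mathcal S^i$, with $i\neq j$, stays in $a_i+\mathcal C_i$ as long as it is in $\mathcal B(p_i,r)$. It leaves this disc in finite time, because $F_i^\top g_j>0$ on it, and it must enter $\Pi$ before doing so.

Once all agents are in $\Pi$, scale them to the origin. No distance has increased during this motion. The same procedure applies to the desired configuration, and running it backward completes a solution of the task.

**Step 5: $N$ agents.** The partial gradients of $E$ at $a=(a_1,\dots,a_N)$ are $(1+\varepsilon)F_i$. By convexity, $E(x)>E(a)$ whenever $x\ne a$ and $x_i\in a_i+\mathcal C_i$ for all $i$.

Choose $r'>0$ so small that each $\mathcal B(a_i,r')$ misses $\Pi$ and the other spikes. On the compact set $\{x\in\mathcal D^N:\|x-a\|=r'\}$, the minimum $E_1$ of $E$ then exceeds $E(a)$. All the distances $\|a_{i+1}-a_i\|$ are equal. Give every agent a range $d$ slightly above this common value, so that $\sum_id^2/(2s_i)<E_1$, and let every desired point be the origin.

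Along any motion that preserves the links, $E<E_1$. Such a motion cannot reach $\|x-a\|=r'$, so no agent ever enters $\Pi$. The task is not solvable. ∎
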